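# Sharp Time-Uniform Generalization Bounds for Markov Algorithms through Trade-off Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy flow method bounds the generalization error of a Markov algorithm by comparing it with a data-free prior kernel that satisfies a modified logarithmic Sobolev inequality (LSI). Its bounds depend on the unknown density of the iterates, and have been reduced to the KL divergence between the two kernels only for diffusion priors. We determine what the modified LSI gives on its own. Its constant $\gamma$ acts as a probability: the algorithm forgets at a rate $\beta$ given by the least probability that one of its steps assigns to an event of prior probability $\gamma$. We prove a PAC-Bayesian bound discounted at rate $\beta/2$, for arbitrary state spaces and noise laws. In particular, a one-step divergence $K$ accumulates to at most $4K/\beta+\log 4$, and the factor $4$ is optimal. For every prescribed one-step testing problem, we find the worst-case accumulated divergence up to a factor $16/(1-\gamma)$, together with its exact asymptotics as $\gamma\to0$. A lower bound of matching order holds for the generalization error itself.

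## 1. Introduction

A learning algorithm receives a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and returns a parameter $x$. For a loss $\ell$, its generalization error is
$$G_S(x):=\int\ell(x,z)\,d\mu_z(z)-\frac1n\sum_{i=1}^n\ell(x,z_i).$$
When the algorithm is a Markov chain with a data-dependent kernel $P_S$, one wants bounds on $G_S$ that do not deteriorate with the running time. By PAC-Bayesian theory, it suffices to keep the law of the iterates at bounded KL divergence from a data-free distribution $\pi$.

**Entropy flow for Markov algorithms.** Dupuis, Haddouche, Deligiannidis and Simsekli (2025) take $\pi$ invariant for a data-free kernel $P$ and run the algorithm at the jump times of a Poisson process. They show that its law $\rho_t$ satisfies
$$\frac{d}{dt}\mathrm{KL}(\rho_t\|\pi)=\Delta(t)-\mathcal E(t).$$
A modified LSI for $P$ bounds the Dirichlet form $\mathcal E(t)$ from below by $\gamma\,\mathrm{KL}(\rho_t\|\pi)$. They bound the expansion term $\Delta(t)$ in terms of the *local divergence* $\mathrm{KL}(\delta_xP_S\|\delta_xP)$ and a remainder involving $d\rho_t/d\pi$ (their Section 4.1). They absorb this remainder into $\mathcal E(t)$ when $P$ is the kernel of a Langevin diffusion with a strongly convex potential (their Appendix C.1).

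We ask whether the modified LSI alone allows this absorption, and at what rate. Some loss is unavoidable. Let $P$ redraw the parameter from $\pi$ with probability $\gamma$ and otherwise stay put, so that it satisfies the modified $\gamma$-LSI. Let $P_S$ do the same until it finds a parameter that fits the sample perfectly, and then stop moving. Its local divergence is at most $\log\frac1{1-\gamma}\approx\gamma$, yet it ends up interpolating the data. The local divergence charges very little for suppressing the moves through which the prior forgets.

**Time-uniform bounds for noisy algorithms.** Discounted bounds go back to Mou et al. (2018) for Gaussian noise. Wang, Gao and Calmon (2023) treat other additive noises on compact domains through Dobrushin coefficients, and Lee et al. (2026) extend their analysis to unbounded domains. Harel et al. (2025) cover general Markov algorithms, but need control of the algorithm's own invariant distribution.

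**Perturbation of Markov chains.** Perturbation bounds in total variation, $L^2$ or Hellinger distance are informative when the perturbation is small relative to the mixing rate or to its square root (Mitrophanov, 2005; Negrea and Rosenthal, 2021; Lin, Liu and Smith, 2023). A learning algorithm has to move far from its prior, so we need the opposite regime. The KL bounds of Vempala and Wibisono (2019) and Altschuler and Chewi (2024) rely on diffusion calculus or on Wasserstein regularity. To our knowledge, the worst case under a modified LSI alone has not been studied.

### 1.1 Contributions

1. We define an *inherited rate* $\beta\in[0,\gamma]$ and prove that, starting from $\pi$,
$$\mathrm{KL}(\rho_T\|\pi)\le2\int_0^Te^{-\beta(T-t)/2}\,\mathbb E_{x\sim\rho_t}\big[\mathrm{KL}(\delta_xP_S\|\delta_xP)\big]\,dt+\log4 .$$
No smoothness or reversibility is needed (Theorem 5).
2. We show that a uniform bound $K$ on the local divergence guarantees a time-uniform bound if and only if $K<\log\frac1{1-\gamma}$ (Corollary 7).
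3. Suppose each step is no easier to distinguish from a prior step than a law $q$ is from a law $p$. We find the order of the worst-case divergence, and its exact asymptotics as $\gamma\to0$ (Theorem 11). The corresponding generalization error is attained up to an absolute constant (Theorem 15).
4. We apply the bound to projected SGD with Laplace noise and to minibatch accept/reject search, including on discrete spaces.

Comparing steps through testing problems is due to Blackwell (1953). We borrow trade-off functions, and the search for an optimal composition theorem, from differential privacy (Kairouz, Oh and Viswanath, 2015; Dong, Roth and Su, 2022).

**Organization of the paper.** Section 2 gives background. Section 3 contains the upper bound, Section 4 the worst-case analysis, and Section 5 the applications. Longer proofs are in the appendix.

**Notation.** All spaces are standard Borel. We write $\mu(f)=\int f\,d\mu$ and $\mathrm{Ent}_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. The standard normal distribution function is $\Phi$. We use three nonnegative convex functions:
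$$\phi(g)=g\log g-g+1,\qquad\chi(u)=e^u-1-u,\qquad\psi(v)=2\phi\Big(\frac{1+v}2\Big).$$

## 2. Technical Background

### 2.1 Priors and Poissonization

A *prior* is a pair $(\pi,P)$ where $P$ is a Markov kernel and $\pi P=\pi$. We write $Q$ for the kernel of the algorithm, so that $Q=P_S$ in learning problems. The laws of the iterates and of the Poissonized process, and the local divergence, are
$$\mu_k=\mu_0Q^k,\qquad\rho_t=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\mu_k,\qquad\varepsilon(x)=\mathrm{KL}(\delta_xQ\|\delta_xP).$$
We abbreviate $H(\mu)=\mathrm{KL}(\mu\|\pi)$.

### 2.2 Entropy inequalities

Throughout, $\gamma\in(0,1)$. The prior satisfies the *modified $\gamma$-LSI* if every positive $f$ with $f\log f\in L^1(\pi)$ satisfies
$$\iint f(x)\log\frac{f(x)}{f(y)}\,P(x,dy)\,\pi(dx)\ge\gamma\,\mathrm{Ent}_\pi(f).$$
It is *$\gamma$-contracting* if $H(\mu P)\le(1-\gamma)H(\mu)$ for all $\mu$. Caputo et al. (2024) compare the two notions. The following facts are standard (see, e.g., Raginsky, 2016), and Appendix A.1 recalls their proofs.

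**Lemma 1.**
- *(a) A $\gamma$-contracting prior satisfies the modified $\gamma$-LSI.*
- *(b) If $\delta_xP\ge\gamma\sigma$ for all $x$ and one probability measure $\sigma$, then the prior is $\gamma$-contracting.*
- *(c) If $(\pi,P)$ is $\gamma$-contracting, so is $(\pi^{\otimes M},P^{\otimes M})$.*

### 2.3 PAC-Bayesian bounds

The loss is $\Sigma^2$-subgaussian if $\ell(x,Z)$ is $\Sigma^2$-subgaussian under $Z\sim\mu_z$ for every $x$. Events depending on $S$ are assumed measurable.

**Theorem 2** (Dupuis and Simsekli, 2024). *For such a loss, with probability at least $1-\zeta$ over $S$, every $\rho$ with $H(\rho)<\infty$ satisfies*
$$\rho(G_S)\le2\Sigma\sqrt{\frac{H(\rho)+\log(3/\zeta)}n}.$$

## 3. Absorbing the Expansion Term under a Modified LSI

### 3.1 The inherited rate

**Definition 3.** The rate that $Q$ inherits from $P$ at level $\gamma$ is
$$\beta:=\sup_{0\le r\le1}\ \inf_{x,A}\ \big\{Q(x,A)+r\,(\gamma-P(x,A))\big\}\in[0,\gamma].$$

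This is a convex relaxation of the smallest value of $Q(x,A)$ subject to $P(x,A)\ge\gamma$. If $Q\ge rP$, then $\beta\ge r\gamma$. The next lemma gives a more general estimate.

**Lemma 4.** *Let $f:[0,1]\to[0,1]$ be convex, with $Q(x,A)\ge f(P(x,A))$ for all $x,A$. Then $\beta\ge(1-\gamma)f(\gamma)$.*

*Proof.* Taking $A=\emptyset$ shows that $f(0)=0$. A subgradient $s$ of $f$ at $\gamma$ therefore lies in $[0,1/(1-\gamma)]$. We have $Q(x,A)\ge f(\gamma)+s(P(x,A)-\gamma)$. Since $Q(x,A)\ge0$, this remains true when the right-hand side is divided by $\max(1,s)$. Take $r=\min(1,s)$. ∎

### 3.2 The generalization bound

**Theorem 5.** *(i) If the prior satisfies the modified $\gamma$-LSI, then $H(\rho_T)\le\min\{B_T+\log4,\ 4B_T\}$ for all $T>0$, where*
$$B_T:=e^{-\beta T/2}H(\mu_0)+2\int_0^Te^{-\beta(T-t)/2}\rho_t(\varepsilon)\,dt.$$
*(ii) If the prior is $\gamma$-contracting, then $H(\mu_k)\le\min\{B'_k+\log4,\ 4B'_k\}$ for all $k$, where*
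$$B'_k:=(1-\tfrac\beta2)^kH(\mu_0)+2\sum_{j<k}(1-\tfrac\beta2)^{k-1-j}\mu_j(\varepsilon).$$

Theorem 2 turns this into a generalization bound, in which $\beta$ may depend on $S$.

**Corollary 6.** *Let the loss be $\Sigma^2$-subgaussian and $Q=P_S$. In case (i), with probability at least $1-\zeta$, for all $T>0$,*
$$\rho_T(G_S)\le2\Sigma\sqrt{\frac{B_T+\log(12/\zeta)}n}.$$
*In case (ii), the same holds for $\mu_k$ with $B'_k$.*

The example in the introduction sits exactly at the threshold where the local divergence stops being informative.

**Corollary 7.** *Let $\mu_0=\pi$. The supremum of $H(\rho_t)$ over all times, all priors with the modified $\gamma$-LSI, and all kernels with $\varepsilon\le K$ is finite if and only if $K<\log\frac1{1-\gamma}$.*

*Proof.* Let $\mathrm{kl}$ be the binary KL divergence. By data processing, Lemma 4 applies to the convex function $f(a)=\min\{a':\mathrm{kl}(a'\|a)\le K\}$. If $K<\mathrm{kl}(0\|\gamma)=\log\frac1{1-\gamma}$, then $f(\gamma)>0$ and Theorem 5 gives a finite bound.

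Conversely, take $\delta_xP=(1-\gamma)\delta_x+\gamma\pi$ with $\pi$ atomless. Let $Q$ stay put on a set $A$ and follow $P$ elsewhere. Then $\varepsilon\le\log\frac1{1-\gamma}$, and $\rho_t$ converges to $\pi(\cdot|A)$, whose divergence $\log(1/\pi(A))$ can be arbitrarily large. ∎

### 3.3 The flow of a shifted entropy

The transitions that $Q$ suppresses may lead to points where $d\rho_t/d\pi$ nearly vanishes. They may then carry almost all of the Dirichlet form, even if they are rare. We avoid this by adding $1$ to the density. For $\mu=v\pi$, set
$$J(\mu):=\mathrm{Ent}_\pi(1+v)=\pi(\psi(v)).$$
Appendix A.1 checks that
$$J\le H\le\min\{J+\log4,\ 4J\}.\tag{1}$$

Let $w=1+v$. In case (i) of Theorem 5, take $\mu=\rho_t$, $\tilde w=w$ and $\dot J=\frac d{dt}J(\rho_t)$. In case (ii), take $\mu=\mu_j$, $\tilde w=1+d\mu_{j+1}/d\pi$ and $\dot J=J(\mu_{j+1})-J(\mu_j)$. In both cases,
$$u(x,y):=\log\tilde w(y)-\log w(x)\ \ge\ -\log(1+v(x)).$$

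**Lemma 8.** *Suppose that $B_T<\infty$ and $t<T$ in case (i), or that $B'_k<\infty$ and $j<k$ in case (ii). Then*
$$\dot J=\iint v(x)\,u(x,y)\,(Q-P)(x,dy)\,\pi(dx)-\mathcal D,$$
*where all terms are finite and*
$$\mathcal D:=\iint w(x)\,\chi(u(x,y))\,P(x,dy)\,\pi(dx)\ \ge\ \gamma J(\mu).$$

The next lemma plays the role of Young's inequality in the analysis of Langevin dynamics. Its last terms charge suppressed transitions to $\psi(v)$, the integrand of $J$. This is why the suppressed probability is subtracted from the *rate*.

**Lemma 9.** *Let $v,g\ge0$ and $u\ge-\log(1+v)$. For $r\in[0,1]$,*
$$v(g-1)u\le(1-\tfrac r2)(1+v)\chi(u)+2v\,\phi(g)+\tfrac12(r-g)_+\,\psi(v).\tag{2}$$
*For $r\in[0,1)$, with $F_r(g):=(1-r)\,\phi\big(\frac{(g-r)_+}{1-r}\big)+2(r-g)_+$,*
$$v(g-1)u\le(1-r)(1+v)\chi(u)+v\,F_r(g)+(r-g)_+\,\psi(v).\tag{3}$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 5.* We may assume that $B_T$, or $B'_k$, is finite. Then $g(x,\cdot)=d(\delta_xQ)/d(\delta_xP)$ exists for $\mu$-almost every $x$, and
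$$\int\phi(g)\,P(x,dy)=\varepsilon(x),\qquad\int(r-g)_+\,P(x,dy)\le\theta_r:=\sup_{x,A}\{rP(x,A)-Q(x,A)\}.$$
Integrating (2) and using Lemma 8 gives
$$\dot J\le-\tfrac r2\mathcal D+2\mu(\varepsilon)+\tfrac12\theta_rJ\le-\tfrac12(r\gamma-\theta_r)J+2\mu(\varepsilon).$$
Since $\beta=\sup_r(r\gamma-\theta_r)$, we obtain $\dot J\le-\frac\beta2J+2\mu(\varepsilon)$. In case (ii), induction gives $J(\mu_k)\le B_k'$. In case (i), Grönwall's lemma on $[0,T)$ and Fatou's lemma as $t\uparrow T$ give $J(\rho_T)\le B_T$. We conclude by (1). ∎

## 4. The Worst Case under a Modified LSI

### 4.1 Prescribing one step

Fix probability measures $p,q$ on a space $\Omega$ with $K:=\mathrm{KL}(q\|p)\in(0,\infty)$. Let $g=dq/dp$, and let $g_0$ be its essential infimum under $p$. Up to a reflection of its argument, the trade-off function of the pair is the convex function
$$b(\gamma):=\inf\{q(\varphi):\ 0\le\varphi\le1,\ p(\varphi)\ge\gamma\}\ \le\gamma .$$

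**Definition 10.** The kernel $Q$ is *$(p,q)$-close* to $P$ if, for every $x$, some Markov kernel $\Gamma_x$ satisfies $p\Gamma_x=\delta_xP$ and $q\Gamma_x=\delta_xQ$. We denote by $\mathfrak C(\gamma)$ the supremum of $H(\rho_t)$, with $\mu_0=\pi$, over all times, all priors with the modified $\gamma$-LSI, and all such $Q$.

### 4.2 The worst-case divergence

**Theorem 11.** *(i) For every $\gamma\in(0,1)$, with the convention $K/0=\infty$,*
$$\frac K{b(\gamma)}\ \le\ \mathfrak C(\gamma)\ \le\ \min\Big\{\frac{4K}{(1-\gamma)b(\gamma)}+\log4,\ \ \frac{16K}{(1-\gamma)b(\gamma)}\Big\}.$$
*(ii) If $g_0=0$, then $\mathfrak C(\gamma)=(1+o(1))\,K/b(\gamma)$ as $\gamma\to0$.*

*(iii) If $g_0>0$, then*
$$\lim_{\gamma\to0}\gamma\,\mathfrak C(\gamma)=\Psi:=\inf_{0<r<g_0}\frac{1-r}r\,\mathrm{KL}\Big(\frac{q-rp}{1-r}\,\Big\|\,p\Big).$$
*The same statements hold for the iterates $\mu_k$ and $\gamma$-contracting priors.*

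The proof is in Appendix B. The lower bound in (i) comes from a chain that stores its past inputs and erases them on the event that $q$ avoids best. The upper bound in (iii) is what convexity suggests when $Q$ is written as a mixture of $P$ and another kernel. The main work is to show that it is attained, by a random walk whose entropy contraction we determine to first order.

**Example 12** (Gaussian steps). Let $p=\mathcal N(0,1)$ and $q=\mathcal N(a,1)$ with $a>0$. As $\gamma\to0$,
$$\mathfrak C(\gamma)\sim\frac{a^2/2}{\Phi(\Phi^{-1}(\gamma)-a)}=\frac1\gamma\exp\Big((a+o(1))\sqrt{2\log(1/\gamma)}\Big).$$
Thus the order $K/\gamma$, known for diffusion priors, does not follow from the modified LSI, even when each step is as hard to detect as a Gaussian shift.

**Example 13** (The factor $4$ is optimal). Let $g=1\pm a$, each with probability $1/2$ under $p$. Then $b(\gamma)=(1-a)\gamma$ for $\gamma\le1/2$, and every $(p,q)$-close kernel has $\beta\ge(1-a)\gamma$. Pinsker's inequality gives $\Psi\ge\inf_r\frac{a^2}{2r(1-r)}\ge2a^2$, whereas $K\sim a^2/2$ as $a\to0$. So the factor $4$ in front of $K$ cannot be lowered, either in Theorem 11(i) or in the bound $4K/\beta+\log4$ given by Theorem 5.

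**Remark 14.** Reversibility does not change the order. If $b$ is positive on $(0,1)$, reversible priors already attain $(1-o(1))K/(8b(\gamma))$ as $\gamma\to0$. See Appendix B.2.

### 4.3 The worst-case generalization error

A large KL divergence need not cause overfitting. The next result shows that in the worst case it does, so no other proof technique can improve the order of the resulting bound.

**Theorem 15.** *There is an absolute constant $c>0$ with the following property. Fix $(p,q)$ and let $\gamma$ be small enough, depending only on $(p,q)$. For every $n$, there are a learning problem with loss in $[0,1]$, a $\gamma$-contracting prior, and kernels $P_S$ that are $(p,q)$-close to $P$, such that, starting from $\pi$,*
$$\lim_{t\to\infty}\mathbb E_S[\rho_t(G_S)]\ \ge\ c\,\min\Big\{1,\sqrt{\frac K{n\,b(\gamma)}}\Big\}.$$

## 5. Applications

In this section $\mu_0=\pi$, and $\hat g$ denotes a stochastic gradient.

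### 5.1 Stochastic gradient Langevin dynamics

Consider $X_{k+1}=(1-\lambda\eta)X_k-\eta\hat g+\sigma\xi_k$ with standard Gaussian noise and $\|\hat g\|\le L$. Let $P$ be the same recursion without $\hat g$. It is $\gamma$-contracting with $\gamma=1-(1-\lambda\eta)^2$ (Dupuis et al., 2025, Section 3.4), and $\varepsilon\le\eta^2\mathbb E\|\hat g\|^2/(2\sigma^2)$.

Lemma 4 applies with $f(a)=\Phi(\Phi^{-1}(a)-\eta L/\sigma)$. In the Langevin scaling $\sigma^2\propto\eta\to0$, it gives $\beta/2\sim\lambda\eta$. For bounded gradients, Theorem 5 therefore recovers to first order both the rate $\lambda\eta$ and the prefactor $\eta^2/\sigma^2$ that Dupuis et al. obtain from diffusion calculus.

### 5.2 Projected SGD with Laplace noise

Let $X_{k+1}$ be the projection of $X_k-\eta\hat g+\sigma\xi_k$ onto $[-D,D]^d$. Assume that $\xi_k$ has independent standard Laplace coordinates and that $\|\hat g\|_1\le L$.

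Without $\hat g$, the coordinates are independent and each satisfies Lemma 1(b) with $\gamma=e^{-D/\sigma}$. By Lemma 1(c), this prior is $\gamma$-contracting in every dimension. Moreover $Q\ge e^{-\eta L/\sigma}P$, and shifting a standard Laplace law by $a$ has divergence $\chi(-|a|)\le a^2/2$. Hence
$$B'_k\le\frac{\eta^2}{\sigma^2}\sum_{j<k}\Big(1-\tfrac12e^{-(D+\eta L)/\sigma}\Big)^{k-1-j}\,\mathbb E\big[\|\hat g(X_j)\|_2^2\mid S\big].$$
For comparison, Wang, Gao and Calmon (2023) discount the information about a single data point at the rate $e^{-2(dD+\eta L)/\sigma}$, which is exponentially small in $d$.

### 5.3 Minibatch accept/reject search

Let $R$ be a $\pi$-invariant proposal kernel with the modified $\gamma$-LSI. From $x$, the algorithm proposes $y\sim\delta_xR$ and draws a minibatch. It computes the increment $\Delta$ of the minibatch loss from $x$ to $y$, and accepts $y$ with probability $1/(1+e^{\lambda\Delta})$, where $\lambda>0$. Because of the minibatches, its invariant law has no closed form in general.

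**Corollary 16.** *Suppose that $\mathbb P(|\Delta|>s)\le\gamma/4$ from every $x$. Then Corollary 6 holds with*
$$B_T\le\frac{\lambda^2}4\int_0^T\exp\Big(-\frac\gamma8e^{-\lambda s}(T-t)\Big)\,\mathbb E_{x\sim\rho_t}[\Delta^2]\,dt.$$

*Proof.* Take $P=(I+R)/2$, which accepts by a fair coin and satisfies the modified $(\gamma/2)$-LSI. With $a=\lambda\Delta/2$, the divergence of the algorithm's coin from a fair one is $a\tanh a-\log\cosh a\le a^2/2$. So $\varepsilon\le\lambda^2\mathbb E[\Delta^2]/8$.

Each outcome of that coin has probability at least $\frac12e^{-\lambda|\Delta|}$. Hence $Q(x,A)\ge e^{-\lambda s}(P(x,A)-\gamma/4)$, and the inherited rate at level $\gamma/2$ is at least $e^{-\lambda s}\gamma/4$. ∎

Squared loss increments take the place of squared gradients. One may take $\gamma=1/m$ when $R$ redraws one of $m$ independently initialized neurons. The same value holds for the bases-exchange walk on a matroid of rank $m$ (Cryan, Guo and Mousa, 2021).

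## 6. Conclusion and Future Work

A modified LSI for the prior suffices to close the entropy flow estimate, provided that its constant is passed through the trade-off function of one step. This loss is unavoidable, both for the KL divergence and for the generalization error.

**Future work.** We have not determined the exact constants for reversible priors or for the generalization error. Our lower bounds also use purpose-built chains, and it would be useful to know which standard algorithms come close to them.

## Appendix A. Omitted proofs of Sections 2 and 3

### A.1 Proofs of Lemma 1 and of (1)

Let $P^\star f$ denote the density of $(f\pi)P$ with respect to $\pi$. If $\pi(\tilde f)=\pi(f)$, Gibbs' inequality gives
$$\pi(f\log f)-\pi(P^\star f\,\log\tilde f)\ \ge\ \mathrm{Ent}_\pi(f)-\mathrm{Ent}_\pi(P^\star f).\tag{4}$$
Taking $\tilde f=f$ proves (a).

For (b), write $P=\gamma\sigma+(1-\gamma)P'$. Joint convexity and data processing give $\mathrm{KL}(\mu P\|\pi P)\le(1-\gamma)H(\mu)$.

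For (c), let $X$ be the input and $Y$ the output of $P^{\otimes M}$. By convexity and contraction,
$$\mathbb E\,H(\mathrm{Law}(Y_i|Y_{<i}))\le\mathbb E\,H(\mathrm{Law}(Y_i|X_{<i}))\le(1-\gamma)\,\mathbb E\,H(\mathrm{Law}(X_i|X_{<i})).$$
Sum over $i$ and use the chain rule.

For (1), convexity gives $\psi\le\phi$, so $J\le H$. Next, $J=\pi((1+v)\log(1+v))-\log4\ge H-\log4$. Finally $\phi\le4\psi$, because $\phi''\le2\psi''$ on $[1,\infty)$ and $\phi(v)\le(1-v)^2\le4\psi(v)$ on $[0,1]$. ∎

### A.2 Proof of Lemma 8

The chain rule and data processing give $H(\mu_{j+1})\le H(\mu_j)+\mu_j(\varepsilon)$. So all entropies are finite in case (ii).

In case (i), the function $e^t\rho_t(\varepsilon)=\sum_jt^j\mu_j(\varepsilon)/j!$ is nondecreasing and integrable on $[0,T]$, hence finite for $t<T$. By convexity and $\sum_{k\ge j}t^k/k!\le e^tt^j/j!$, both $H(\rho_t)$ and $H(\rho_tQ)$ are at most $H(\mu_0)+e^t\rho_t(\varepsilon)$.

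Let $v_t$ and $v_t^+$ be the densities of $\rho_t$ and $\rho_tQ$. Differentiating the series gives $\partial_tv_t=v_t^+-v_t$. For $t\le T'<T$, both $v_t$ and $|\partial_tv_t|$ are at most $U=e^{T'}(v_{T'}+v_{T'}^+)$. Thus $|\partial_t\psi(v_t)|\le U\log(2+U)\in L^1(\pi)$. It follows that $J(\rho_t)$ is $C^1$ on $[0,T)$, with derivative $(\rho_tQ-\rho_t)(\log w)$.

In both cases we obtain
$$\dot J=\iint v(x)\,u\ Q(x,dy)\,\pi(dx)+\iint u\ P(x,dy)\,\pi(dx).$$
In case (i), this holds because the second integral vanishes by invariance. In case (ii), it holds because $\tilde w$ is the density of $\mu Q+\pi P$. Rearranging,
$$\dot J=\iint v\,u\,(Q-P)\,d\pi+\iint w\,u\,P\,d\pi .$$
The last integral converges, since $0\le w(x)\log\tilde w(y)\le w(x)\log w(x)+\tilde w(y)$. It equals $-\mathcal D$, since $\iint w(e^u-1)P\,d\pi=\pi(\tilde w)-\pi(w)=0$.

The bound $\mathcal D\ge\gamma J$ is the modified LSI for $w$ in case (i). In case (ii), it follows from (4) and contraction. ∎

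### A.3 Proof of Lemma 9

Put $w=1+v$ and $l=\log w$, so that
$$\psi(v)=vl-(1+\log2)v+l+1-\log2.\tag{5}$$
We use Young's inequality $(a-1)u\le\chi(u)+\phi(a)$ for $a\ge0$.

**Inequality (3).** Write $g-1=(1-r)(a-1)-(r-g)_+$ with $a=(g-r)_+/(1-r)$. Since $-u\le l$,
$$v(g-1)u\le(1-r)v\chi(u)+(1-r)v\phi(a)+(r-g)_+\,vl.$$
By (5), $vl\le\psi(v)+2v$, and (3) follows.

**Inequality (2) for $g\ge r$.** The functions $F_{r/2}$ and $2\phi$ vanish at $1$ together with their derivatives. On $[r,\infty)$ we have $F_{r/2}''(g)=1/(g-r/2)\le2/g$. Hence $F_{r/2}\le2\phi$ there, and (3) with parameter $r/2$ gives (2).

**Inequality (2) for $g<r$.** The right-hand side is affine in $r\in[g,1]$, and the case $r=g$ is settled. So we may take $r=1$. We may also assume $v>0$ and $u=-t$ with $0\le t\le l$, since otherwise the left-hand side is nonpositive. Set
$$c=v/w,\qquad\Lambda=\psi(v)/v,\qquad\tau=(t-\Lambda/2)_+.$$
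After division by $v$, it suffices to show $(1-g)\tau\le2\phi(g)+\chi(-t)/(2c)$. Young's inequality gives $(1-g)\tau\le2\phi(g)+2\chi(-\tau/2)$. It therefore remains to prove
$$N(t):=\chi(-t)-4c\,\chi(-\tau/2)\ge0\quad\text{on }[0,l].$$
We have $N(0)=0$ and, with $z=e^{-t/2}$,
$$N'(t)=1-z^2-2c\,(1-e^{-\tau/2}).$$

If $v\le3$, then $z\ge1/2$ and $c\le3/4$. So $N'(t)\ge(1-z)(1+z-2c)\ge0$, and we are done.

Suppose $v>3$. The derivative $N'$ is nonnegative on $[0,\Lambda/2]$, and it is a concave function of $z$ for $t\ge\Lambda/2$. Its sign thus changes at most once, from positive to negative, and it suffices to check $N(l)\ge0$. By (5),
$$\alpha:=l-\Lambda=1+\log2-\frac{l+1-\log2}v .$$
This increases with $v$, so $\alpha\ge\frac23(1+\log2)$, its value at $v=3$. Substituting $\tau=(l+\alpha)/2$ gives
$$\frac{N(l)}c=2-\log2+\frac{2l+1-\log2}v-4e^{-(l+\alpha)/4}.$$
By the arithmetic-geometric mean inequality,
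$$4e^{-(l+\alpha)/4}\le\frac4w+3\Big(\frac{e^{-\alpha}}4\Big)^{1/3}<\frac4w+1.3<\frac4w+2-\log2.$$
Finally, $4/w\le(2l+1-\log2)/v$ is equivalent to $4(1-e^{-l})\le2l+1-\log2$. This holds at $l=\log4$, where it reads $3\le1+3\log2$, and the right-hand side grows faster afterwards. ∎

## Appendix B. Omitted proofs of Section 4

### B.1 Upper bounds in Theorem 11

If $Q$ is $(p,q)$-close to $P$, then $\varepsilon\le K$ and $Q(x,A)\ge b(P(x,A))$. Lemma 4 and Theorem 5 give the upper bound in (i).

For the other parts, fix $x$ and write
$$\int u(x,y)\,(Q-P)(x,dy)=\iint(g(\omega)-1)\,u(x,y)\,\Gamma_x(\omega,dy)\,p(d\omega).$$
Applying (3) under this integral, Lemma 8 yields $\dot J\le-\big(r\gamma-p((r-g)_+)\big)J+p(F_r(g))$. Since $J(\pi)=0$,
$$\mathfrak C(\gamma)\le\frac{p(F_r(g))}{r\gamma-p((r-g)_+)}+\log4\tag{6}$$
for every $r\in(0,1)$ that makes the denominator positive. Taking $r<g_0$ gives $\mathfrak C(\gamma)\le\Psi/\gamma+\log4$, the upper bound in (iii).

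Now let $g_0=0$. If $p(g=0)>0$, then $b(\gamma)=0$ for small $\gamma$ and the upper bound is trivial. Otherwise, let $r_\gamma>0$ be a $\gamma$-quantile of $g$ under $p$. By the Neyman–Pearson lemma, the denominator of (6) at $r_\gamma$ equals $b(\gamma)>0$. As $\gamma\to0$ we have $r_\gamma\to0$. Since $F_r\le C(1+\phi)$ for $r\le1/2$, dominated convergence gives $p(F_{r_\gamma}(g))\to p(\phi(g))=K$. As $b(\gamma)\to0$, the upper bound in (ii) follows. ∎

### B.2 Lower bounds in Theorem 11(i)–(ii) and Remark 14

All priors constructed below are $\gamma$-contracting, and $\pi Q^k$ converges in total variation to a law $\nu$. Then $\rho_t\to\nu$ as well, so lower semicontinuity gives $\mathfrak C(\gamma)\ge H(\nu)$. The same conclusion holds in discrete time.

Appending an independent uniform variable to $\omega$ changes neither $K$, nor $b$, nor Definition 10. We may therefore assume that $p$ is atomless. The Neyman–Pearson lemma then provides a set $A$ with $p(A)=\gamma$ and $q(A)=b(\gamma)$. If $b(\gamma)=0$, enlarge $A$ so that $q(A)$ is positive and as small as desired. Write $b=q(A)$.

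**A chain that stores its inputs.** The states are finite words $(\omega_1,\dots,\omega_\tau)$ in which the last letter, and no other, belongs to $A$. In one step, draw a letter $\omega$. If $\omega\in A$, replace the word by $(\omega)$. Otherwise, prepend $\omega$ to it. Let $P$ draw $\omega$ from $p$, and let $Q$ draw it from $q$.

Then $Q$ is $(p,q)$-close to $P$. The invariant laws $\pi$ and $\nu$ are those of an i.i.d. sequence, from $p$ and $q$ respectively, stopped at its first letter in $A$. Both chains regenerate on $A$, so $\pi Q^k\to\nu$, and the prior is $\gamma$-contracting by Lemma 1(b). By Wald's identity,
$$H(\nu)=\mathbb E_\nu\sum_{i\le\tau}\log g(\omega_i)=\frac Kb.$$
This proves the lower bounds in (i) and (ii).

**A reversible variant.** Let $p'$ and $q'$ be $p$ and $q$ conditioned on $A^c$. Put $m=\lceil1/b\rceil$ and $\pi=p'^{\otimes m}$. If $\omega\in A$, redraw the whole state from $\pi$. Otherwise, overwrite a uniformly chosen coordinate with $\omega$. This prior is reversible and $\gamma$-contracting.

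Under $\nu$, each coordinate has law $aq'+(1-a)p'$, where $a=(1-b)/(mb+1-b)$ tends to $1/2$ as $\gamma\to0$. Superadditivity of KL relative to a product measure, and lower semicontinuity, give
$$\liminf_{\gamma\to0}b\,H(\nu)\ge\mathrm{KL}\Big(\frac{p+q}2\Big\|p\Big)=\frac12p(\psi(g))\ge\frac K8.\qquad∎$$

### B.3 Lower bound in Theorem 11(iii)

We build a random walk that drifts down under $p$ and up under $q$. We first choose its increments.

**Lemma 17.** *Let $g_0>0$ and $\Psi'<\Psi$. There are $h>0$ and a bounded function $u:\Omega\to h\mathbb Z$ with*
$$p(e^u)\le1,\qquad q(u)>0,\qquad m:=-p(u)>\max(\Psi',0).$$

*Proof.* For $0\le r<g_0$, let $u_r=\log\frac{g-r}{1-r}$. It is bounded below and integrable under $p$ and $q$, and both integrals are continuous in $r$. We have $p(e^{u_r})=1$, so $p(u_r)\le0$. Also $q(u_0)=K>0$, and the definition of $\Psi$ gives
$$q(u_r)-r\,p(u_r)\ge r\Psi.\tag{7}$$
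If $q(u_r)$ has a first zero $r_1\in(0,g_0)$, then $-p(u_{r_1})\ge\Psi$. In this case take $u=u_r$ with $r$ slightly below $r_1$.

Otherwise, for small $\kappa>0$, take $r=g_0-\kappa$ and $A=\{g<g_0+\kappa\}$, and set
$$u=u_r-(1-\kappa)\,q(u_r)\,\mathbf 1_A/q(A).$$
Then $p(e^u)\le1$ and $q(u)=\kappa q(u_r)>0$. By (7) and $p(u_r)\le0$,
$$-p(u)\ge-p(u_r)+\frac{1-\kappa}{g_0+\kappa}\,q(u_r)\ge\frac{(1-\kappa)(g_0-\kappa)}{g_0+\kappa}\,\Psi>\Psi'.$$

In either case, truncate $u$ from above at a high level and round it down to a fine lattice. This preserves all three inequalities. Finally, $p(u)<p(e^u-1)\le0$, because $u$ is not almost surely zero. ∎

**The prior.** Let $R=\max(h,\|u\|_\infty)$. Fix $\kappa\in(0,\min(1,m))$ so small that $(1-\kappa)\min(m,q(u))>\kappa h$. Below, $c$ and $C$ are positive constants that depend only on $(p,q,u,h,\kappa)$.

For a large multiple $L$ of $h$, let $E=\{0,h,\dots,L\}$ and $\pi(x)=e^{-x}/Z$, where $1\le Z\le C$. For $x,y\in E$, put $W(x,y)=p(u=y-x)$. Since $p(e^u)\le1$, we have $\pi W\le\pi$. The missing mass is at least $\pi(0)\,p(u<0)\ge c$. Hence the normalization $\sigma$ of $\pi-\pi W$ satisfies $\sigma\le C\pi$.

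Define two kernels on $E$:

- $P_0$ draws $\omega\sim p$ and moves to $x+u(\omega)$ if this point lies in $E$. Otherwise it *restarts* from $\sigma$. By construction, $\pi P_0=\pi$.
- $P_1$ moves to $x-h$ with probability $1/4$ and to $x+h$ with probability $e^{-h}/4$, when these points lie in $E$. Otherwise it stays put. This biased walk is reversible for $\pi$ and has nonnegative spectrum. Its spectral gap is at least $(1-e^{-h/2})^2/4$.

The prior kernel is $P=(1-\kappa)P_0+\kappa P_1$.

**Lemma 18.** *For large $L$, this prior is $\gamma_L$-contracting with $\gamma_L=(1-\kappa)(m-\kappa)/L$.*

*Proof.* Let $\mu=f\pi\ne\pi$ and $\mathcal D_i=H(\mu)-H(\mu P_i)$. Consider a step of $P_i$ started from $\pi$, and let $\lambda_{i,y}$ be the law of its starting point given that it ends at $y$. Then
$$\mathcal D_i=\sum_y\pi(y)\,\mathrm{Ent}_{\lambda_{i,y}}(f).$$
Set
$$s=\pi\big((\sqrt f-1)^2\big)\in(0,2),\qquad x_0=R+\log(2/s),\qquad\vartheta(x)=(x-x_0)_+.$$

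*Step 1: $s\le C\mathcal D_1$.* We use the general inequality $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$, followed by the spectral gap:
$$\mathcal D_1\ge\mathrm{Var}_\pi(\sqrt f)-\mathrm{Var}_\pi(P_1\sqrt f)\ge c\,\mathrm{Var}_\pi(\sqrt f)\ge cs/2.$$

*Step 2: $H(\mu)\le\mu(\vartheta)+Cs$.* We have $f\le2+2(\sqrt f-1)^2$ and $\pi(x\ge t)\le e^{-t}$. Therefore
$$f\le Ce^{\vartheta},\qquad\pi(x\ge x_0-R)\le s,\qquad\mu(x\ge x_0-R)\le3s,\qquad\pi(\vartheta)\le s.\tag{8}$$
For $x\le x_0$, the density is bounded, so $\phi(f)\le(f-1)^2\le C(\sqrt f-1)^2$. For $x>x_0$, we have $\phi(f)\le f\,(\vartheta+C)+1$. Integrating against $\pi$ proves the claim.

*Step 3: $(m-\kappa)\mu(\vartheta)\le L\mathcal D_0+Cs$.* Recall that $\mathrm{Ent}_\lambda(f)\ge\lambda(f\varphi)$ whenever $\lambda(e^\varphi)\le1$. Apply this to $\lambda_{0,y}$, extended to record whether the step was a restart.

An ordinary step from $x$ has weight $e^{y-x}W(x,y)$. Take $\varphi=x-y-\kappa$ on ordinary steps and $\varphi=\log(1-e^{-\kappa})$ on restarts. Since $\sum_xW(x,y)\le1$, we have $\lambda_{0,y}(e^\varphi)\le1$. Hence
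$$\pi(y)\,\mathrm{Ent}_{\lambda_{0,y}}(f)\ge\sum_x\mu(x)W(x,y)(x-y-\kappa)-C\sigma(y).$$
Multiply by $\vartheta(y)\in[0,L]$ and sum over $y$. By (8), the restart terms total at most $Cs$. Replacing $\vartheta(y)$ by $\vartheta(x)$ in the other terms costs at most $C\mu(x\ge x_0-R)\le Cs$. Thus
$$L\mathcal D_0\ge\sum_x\mu(x)\vartheta(x)\sum_yW(x,y)(x-y-\kappa)-Cs.$$
If $\vartheta(x)>0$, then $x>R$, so only upward steps can leave $E$. The inner sum is then at least $p(-u-\kappa)=m-\kappa$, which proves the claim.

The three steps give $H(\mu)\le\frac L{m-\kappa}\mathcal D_0+C\mathcal D_1$. By convexity,
$$H(\mu)-H(\mu P)\ge(1-\kappa)\mathcal D_0+\kappa\mathcal D_1.$$
The right-hand side is at least $\gamma_LH(\mu)$ as soon as $C\gamma_L\le\kappa$. ∎

**The algorithm.** Let $x_1=(1-\kappa)L$. Define $Q$ like $P$, except that it draws $\omega$ from $q$ when $x<x_1$. It is $(p,q)$-close to $P$: for $x\ge x_1$, take $\Gamma_x$ constant. It is irreducible and aperiodic, with an invariant law $\nu$.

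To locate $\nu$, consider
$$V(x)=\frac{(x_1-x)_+^2}{(1-\kappa)^2}+\frac{(x-x_1)_+^2}{\kappa^2}.$$
This function is at most $L^2$ on $[0,L]$ and at least $L^2$ outside. So a restart never gives a larger value of $V$ than the step it replaces.

Without restarts, the increments are bounded by $R$. By the choice of $\kappa$, their mean is at least $c$ when $x<x_1$ and at most $-c$ when $x\ge x_1$. Since $V'$ is $C$-Lipschitz, Taylor's formula yields
$$QV(x)-V(x)\le C-c\,|x-x_1|.$$
Integrating against $\nu$ gives $\nu(|x-x_1|)\le C$. Therefore
$$H(\nu)\ge\sum_xx\,\nu(x)-\log|E|\ge(1-\kappa)L-O(\log L).$$

Given a small $\gamma$, choose the largest $L$ with $\gamma_L\ge\gamma$. We obtain
$$\liminf_{\gamma\to0}\gamma\,\mathfrak C(\gamma)\ge(1-\kappa)^2(m-\kappa).$$
Letting $\kappa\to0$ and then $\Psi'\uparrow\Psi$ completes the proof of Theorem 11. ∎

### B.4 Proof of Theorem 15

The algorithm encodes an index by perturbing one of many copies of a chain. This is the pulse-position scheme used by Verdú (1990) for capacity per unit cost.

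Take the word chain $(\pi,P,Q,\nu)$ of Appendix B.2. If $b(\gamma)=0$, choose $0<b\le\min(\gamma,K/n)$. Let $N=\lceil1/b\rceil$ and
$$B=\Big\{\tau>N,\ \ \sum_{i\le N}\log g(\omega_i)\ge NK/2\Big\}.$$
Markov's inequality gives $\pi(B)\le e^{-NK/2}$. By the law of large numbers, $\nu(B)\to1/e$ as $b\to0$. For small $\gamma$ we thus have $\nu(B)-\pi(B)\ge1/4$ and $NK\ge2$. Put $k=\min(n,\lfloor NK/2\rfloor)$ and $M=2^k$, so that $\pi(B)\le1/M$.

**The learning problem.** Data points are uniform on $\{0,1\}^M$, and a parameter $x$ consists of $M$ words. If exactly one word $x_j$ lies in $B$, let $\ell(x,z)$ be the $j$-th bit of $z$. Otherwise let $\ell(x,z)=1/2$. The prior is $(\pi^{\otimes M},P^{\otimes M})$, which is $\gamma$-contracting by Lemma 1(c).

Let $e_j$ be $1/2$ minus the sample mean of bit $j$, and let $j^*$ maximize $e_j$. The algorithm applies $Q$ to word $j^*$ and $P$ to the others. It is $(p,q)$-close to $P^{\otimes M}$.

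In the limit, the words are independent given $S$. Word $j^*$ has law $\nu$ and the others have law $\pi$. All indices other than $j^*$ are equally likely to be selected by the loss, and $j^*$ is more likely by
$$(1-\pi(B))^{M-2}\,(\nu(B)-\pi(B))\ge\frac1{4e}.$$
Since $\mathbb E\sum_je_j=0$, it follows that
$$\lim_{t\to\infty}\mathbb E_S[\rho_t(G_S)]\ge\frac1{4e}\,\mathbb E\max_je_j.$$

**The maximum.** Form $k$ disjoint blocks of $\lfloor n/k\rfloor\ge n/(2k)$ data points. The centered sum of one bit over one block is a fair sign times an independent magnitude. By Khintchine's inequality, the mean magnitude is at least $\frac14\sqrt{n/k}$.

Let $T_j$ be the sum of the $k$ signs for bit $j$. With probability $1-(1-1/M)^{M-1}\ge1/2$, some $j\ge2$ has $T_j=k$. On the complementary event, bound the maximum below by the independent centered variable $T_1$. This gives $\mathbb E\max_jT_j\ge k/2$. Jensen's inequality, conditionally on the signs, now yields
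$$\mathbb E\max_je_j\ge\frac1n\cdot\frac14\sqrt{\frac nk}\cdot\frac k2=\frac18\sqrt{\frac kn}.$$
Since $k\ge\min(n,K/(4b))$, the theorem holds with $c=1/(64e)$. ∎
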